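\documentclass[12pt,a4paper]{amsproc}

\usepackage[margin=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\numberwithin{equation}{section}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\sign}{sign}

\def\R{\mathbb{R}}
\def\1{\mathbf{1}}
\def\ve{\varepsilon}
\def\EE{\mathscr{E}}
\def\PP{\mathscr{P}}
\def\GG{\mathscr{G}}
\def\KK{\mathscr{K}}
\def\DD{\mathscr{D}}
\def\FF{\mathscr{F}}
\def\LL{\mathcal{L}}
\def\TV{\mathrm{TV}}

\allowdisplaybreaks

\begin{document}

\title[Equivalence with unknown error distribution]{Asymptotic equivalence for heteroskedastic nonparametric regression with unknown error distribution and missing data}
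\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A heteroskedastic nonparametric regression with unknown error density and responses missing at random is shown to split, asymptotically and in the sense of Le Cam, into a direct sample of the errors and a regression with known error density. This holds on neighborhoods that preliminary estimators can reach, and global versions follow. If the regression and scale functions have smoothness $s$ in $m$ variables and the error density has smoothness $\alpha>1$, the threshold is $s/m=\max\{1/4,\,3/(4\alpha-4)\}$. With $1/2$ in place of $1/4$, it is the threshold for the regression part to be Gaussian. The Le Cam distance tends to zero above each threshold and to one below it.
\end{abstract}

\maketitle

\noindent {\em keywords:}
adaptation, asymptotic equivalence, error distribution, heteroskedasticity, Le Cam distance, residual ranks, transfer principle
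\bigskip

\section{Introduction}\label{Intro}

Two simplifications run through applied regression. When the noise is of interest, the residuals are treated as if they were the errors. When the regression curve is of interest, the distribution of the noise is treated as if it were known, and often as if it were normal. A prediction band needs the curve, the local scale and the noise distribution, and so relies on both simplifications at once. In nonparametric models they have been justified one procedure at a time. This article determines when they are justified together, for every decision problem with bounded loss.

We work in the setting of Chown (2016). The data are $n$ independent copies of $(X,\delta,\delta Y)$, where
\begin{equation}\label{model}
Y=r(X)+\sigma(X)e,\qquad P(\delta=1\mid X,Y)=\pi(X).
\end{equation}
The error $e$ has density $f$ and is independent of $X$, and $\delta\in\{0,1\}$ records whether the response is seen. Fix $s>0$, $\alpha>1$ and a constant $L\ge3$. No smoothness is asked of the design or of the missingness.

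\begin{assumption}\label{A1}
The covariate has a density $g$ on $[0,1]^m$ with $1/L\le g\le L$, and $\pi\ge1/L$.
\end{assumption}

The H\"older norm of order $s$ is the maximum of the supremum norms of the derivatives of order less than $s$ and of the H\"older constants, with exponent $s-\lceil s\rceil+1$, of the highest of them.

\begin{assumption}\label{A2}
The functions $r$ and $\sigma$ have H\"older norms of order $s$ at most $L$, and $\sigma\ge1/L$. The density $f$ belongs to the class $\FF(L)$ of positive densities such that $\log f$ has H\"older norm of order $\alpha$ at most $Ly^L$ on $[-y,y]$, for every $y\ge1$, and $\sign(z)(\log f)'(z)\le-1/L$ for $|z|\ge L$.
\end{assumption}

For large $L$ this covers normal and logistic densities and finite mixtures of them. We write $\Theta(L)$ for the set of parameters $\vartheta=(r,\sigma,f,g,\pi)$ satisfying both assumptions.

Earlier work on the errors concerns particular targets. Expansions of the empirical distribution function of the residuals are due to Akritas and Van Keilegom (2001), M\"uller, Schick and Wefelmeyer (2009) and Neumeyer and Van Keilegom (2010). Chown and M\"uller (2013) and Chown (2016) prove efficiency of the complete case version for $s>3m/2$. Efromovich (2005) estimates $f$ as well, in integrated squared error, as an oracle who sees the errors. For finite dimensional regression parameters, the question whether an unknown $f$ costs anything is that of adaptive estimation (Bickel, 1982), and Hallin and Werker (2003) explain the role of residual ranks in it.

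Statements about all decision problems use the Le Cam distance. For experiments $\EE=(P_\vartheta)$ and $\EE'=(P'_\vartheta)$, the distance $\Delta(\EE,\EE')$ is the larger of
\[
\inf_K\sup_\vartheta\|KP_\vartheta-P'_\vartheta\|_{\TV}
\quad\text{and}\quad
\inf_K\sup_\vartheta\|KP'_\vartheta-P_\vartheta\|_{\TV},
\]
where $K$ runs over Markov kernels and total variation takes values in $[0,1]$. For losses in $[0,1]$, every risk function in one experiment can be matched in the other to within $\Delta$. Brown and Low (1996) and Rei\ss{} (2008) relate Gaussian regression to white noise when $s>m/2$. Grama and Nussbaum (2002) reduce regression with a \emph{known} error density to Gaussian regression. Carter (2007) allows normal errors with unknown variance. Cai and Zhou (2009) allow an unknown symmetric error law, but their equivalence concerns medians of binned responses, not the full data. We know of no earlier equivalence theorem for the full data in which $f$ is an unknown function.

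To describe our experiments, call a triple $c=(r_0,\sigma_0,f_0)$ satisfying Assumption \ref{A2} a \emph{center}. Let $G_1$ be the law of $X$ given $\delta=1$, and put
\[
h=(h_1,h_2)^\top=\Big(\frac{r-r_0}{\sigma_0},\,\frac{\sigma-\sigma_0}{\sigma_0}\Big)^\top .
\]
Model \eqref{model} determines $e$ only up to an increasing affine map. The usual convention gives $e$ mean zero and variance one, and we then call $\vartheta$ \emph{standardized}. Near a center it is more convenient to require
\begin{equation}\label{norm}
\int h\,dG_1=0 .
\end{equation}
Every $\vartheta$ has a version $\vartheta^c$ with this property and the same law of the data. It replaces $(r,\sigma,e)$ by $(r-a\sigma/b,\ \sigma/b,\ a+be)$, where $(a,b-1)^\top=\int h\,dG_1$.

Write $H(f,f_0)=\|\sqrt f-\sqrt{f_0}\|_2$. Let $\Theta_n(c,L)$ consist of the $\vartheta\in\Theta(L)$ that satisfy \eqref{norm} and
\[
\sup_x|h(x)|\le\rho_n=(\log n)^Ln^{-s/(2s+m)},\qquad
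H(f,f_0)\le\ve_n=(\log n)^Ln^{-\alpha/(2\alpha+1)} .
\]
Up to logarithms, these are the classical minimax rates for regression and density estimation. Let $\ell(z)=(-f_0'(z)/f_0(z),\,-1-zf_0'(z)/f_0(z))^\top$, and let $I_0=\int\ell\ell^\top f_0$ be the Fisher information matrix for location and scale. We compare three experiments, each with $n$ independent copies of the following observation:
\begin{align*}
\EE_n:&\quad(X,\ \delta,\ \delta Y);\\
\PP_n:&\quad(X,\ \delta,\ \delta e,\ \delta Y^0),&
 Y^0&=r(X)+\sigma(X)e^0;\\
\GG_n:&\quad(X,\ \delta,\ \delta e,\ \delta Z),&
 Z&=(r(X),\sigma(X))^\top+\sigma_0(X)I_0^{-1/2}\xi .
\end{align*}
Here $e^0$ has the known density $f_0$, the vector $\xi$ is standard normal, and both are independent of $(X,\delta,e)$. In $\PP_n$ the errors are seen directly, and the regression no longer involves $f$. In $\GG_n$ the regression is, in addition, a Gaussian shift with known covariance. Our two thresholds are
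\[
s_1=m\max\Big\{\frac14,\frac3{4(\alpha-1)}\Big\},\qquad
s_2=m\max\Big\{\frac12,\frac3{4(\alpha-1)}\Big\}.
\]
The first result says that a vanishing fraction of the data locates a suitable center.

\begin{proposition}\label{pilot}
Let $s>s_1$. There are a constant $L'$ and an estimated center $\hat c$, satisfying Assumption \ref{A2} with $L'$, such that $P(\vartheta^{\hat c}\in\Theta_n(\hat c,L'))\to1$ uniformly over standardized $\vartheta\in\Theta(L)$. The estimator takes finitely many values and uses only the first $\lfloor n/\log n\rfloor$ observations.
\end{proposition}

We next consider the full model, where $\pi\equiv1$. Let $\mathbf X=(X_1,\dots,X_n)$, and let $\mathbf R$ and $\mathbf O$ be the ranks and order statistics of the residuals $W_j=\{Y_j-r_0(X_j)\}/\sigma_0(X_j)$. We write $\LL_f$ for laws under $\vartheta$, and $\LL_{f_0}$ when $f$ is replaced by $f_0$ and the rest of $\vartheta$ is kept. Part (a) below is the reason for the splitting: the ranks become free of $f$ and independent of the ordered residuals.

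\begin{theorem}[{\sc equivalence for the full model}]\label{full}
Let $\pi\equiv1$ and $s>s_1$. The following hold on $\Theta_n(c,L)$, uniformly in $c$ and $\vartheta$.
\begin{itemize}
\item[(a)] $\|\LL_f(\mathbf X,\mathbf R,\mathbf O)-\LL_{f_0}(\mathbf X,\mathbf R)\otimes\LL_f(\mathbf O)\|_{\TV}\to0$.
\item[(b)] $\Delta(\EE_n,\PP_n)\to0$.
\item[(c)] If also $s>m/2$, then $\Delta(\EE_n,\GG_n)\to0$.
\end{itemize}
\end{theorem}

The proof is in Section \ref{Appendix}. To pass to missing responses we apply the transfer principle of Koul, M\"uller and Schick (2012) to Markov kernels. Together with the lower bounds of Section \ref{Sharp}, this gives the main result. We write $\varphi$ for the standard normal density.

\begin{theorem}[{\sc equivalence for the MAR model}]\label{main}
For the experiments indexed by $\Theta_n(c,L)$,
\[
\lim_{n\to\infty}\sup_c\Delta(\EE_n,\PP_n)=
\begin{cases}0,&s>s_1,\\1,&s<s_1,\end{cases}
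\qquad
\lim_{n\to\infty}\sup_c\Delta(\EE_n,\GG_n)=
\begin{cases}0,&s>s_2,\\1,&s<s_2.\end{cases}
\]
The limit one is already attained at $c=(0,1,\varphi)$ with $g\equiv\pi\equiv1$. In that submodel, if $s<s_1$, then $\liminf\Delta(\EE_n,\mathscr A_n\otimes\mathscr B_n)\ge1/3$ for all experiments $\mathscr A_n$ depending only on $(r,\sigma)$ and $\mathscr B_n$ depending only on $f$.
\end{theorem}

\begin{proof}
The indicators and the covariates of the incomplete cases have the same law in all three experiments. Given them, the $N=\sum_j\delta_j$ complete cases form a sample from the corresponding full model. Its covariate density $g\pi/E\delta$ lies between $L^{-2}$ and $L^2$. Moreover $N\ge n/(2L)$ with probability tending to one uniformly. The kernels of Theorem \ref{full}, for sample size $N$ and constant $L^2$, do not depend on the covariate density. Applying them to the complete cases gives the limits zero. The limits one are proved in Section \ref{Sharp}.

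For the last claim let $\gamma=\Delta(\EE_n,\mathscr A_n\otimes\mathscr B_n)$. Fixing $f=f_0$ shows that $\mathscr A_n$ is within $\gamma$ of regression with error density $f_0$. Fixing $(r,\sigma)=(0,1)$ shows that $\mathscr B_n$ is within $\gamma$ of direct sampling from $f$. Hence $\Delta(\EE_n,\PP_n)\le3\gamma$.
\end{proof}

Conditioning on $\hat c$ and using Proposition \ref{pilot} removes the restriction to neighborhoods.

\begin{corollary}[{\sc global equivalence}]\label{global}
Let $\PP_n^*$ and $\GG_n^*$ keep the first $\lfloor n/\log n\rfloor$ observations of $\EE_n$ and, given these, draw the others as in $\PP_n$ and $\GG_n$, with center $\hat c$ and parameter $\vartheta^{\hat c}$. On the set of all standardized $\vartheta\in\Theta(L)$, we have $\Delta(\EE_n,\PP_n^*)\to0$ if $s>s_1$, and $\Delta(\EE_n,\GG_n^*)\to0$ if $s>s_2$.
\end{corollary}

The Gaussian covariance is taken from the data, as in Carter (2007), because a covariance depending on $(\sigma,f)$ would carry information of its own. In the classical homoskedastic model no original observations need be kept. Let $\hat f\in\FF(L)$ be an estimator based on $e_1,\dots,e_n$ whose Hellinger error is at most $(\log n)^Cn^{-\alpha/(2\alpha+1)}$ with probability tending to one uniformly. Section \ref{Appendix} shows that one exists. Put $\hat I=\int(\hat f')^2/\hat f$.

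\begin{corollary}[{\sc the homoskedastic model}]\label{homo}
Let $\sigma\equiv g\equiv\pi\equiv1$, and let $(r,f)$ range over all pairs satisfying Assumption \ref{A2} and $\int r=0$. Let $\GG_n^\dagger$ observe
\[
X_j,\qquad e_j,\qquad r(X_j)+\hat I^{-1/2}\xi_j,\qquad j=1,\dots,n,
\]
with independent standard normal $\xi_j$. Then $\Delta(\EE_n,\GG_n^\dagger)$ tends to zero if $s>s_2$, and to one if $s<3m/(4\alpha-4)$.
\end{corollary}

\begin{remark}
The condition $s>3m/(4\alpha-4)$ says that the rate $n^{-s/(2s+m)}$ for $r$, multiplied by the rate $n^{-(\alpha-1)/(2\alpha+1)}$ for the score $f'/f$, is $o(n^{-1/2})$. It is a real price for not knowing $f$. For $\alpha=2$ and known $f$, the proof of Theorem \ref{full}(c) gives Gaussian equivalence when $s>m/2$. For unknown $f$ the threshold is $3m/4$. Every class $\FF(L)$ has bounded Fisher information, and $s_1\to\infty$ as $\alpha\downarrow1$. Thus bounded Fisher information alone does not give the splitting for any $s$.
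\end{remark}

For $s>s_1$, every affine invariant test, estimator or confidence set for an independent sample therefore has a counterpart in the regression model with the same asymptotic behavior. It can be used jointly with any procedure for $(r,\sigma)$ designed for a known error density, and with any Gaussian procedure when $s>s_2$. We do not treat the boundary values $s=s_1,s_2$. Our constructions use $s$, $\alpha$ and $L$, and our conditions on $f$ are stronger than those Chown (2016) needs for the distribution function. Section \ref{Sharp} proves the lower bounds, and Section \ref{Appendix} contains the remaining proofs.

\section{Sharpness}\label{Sharp}

We first fix notation for this section and the next. The exponent $\eta>0$ is small and is chosen anew in each proof. Constants, including those in $\lesssim$ and $\asymp$, depend only on $m,s,\alpha,L$ and $\eta$. We write $a_n\lessapprox b_n$, or $a_n=O^*(b_n)$, if $|a_n|\le(\log n)^Cb_n$ for large $n$. A quantity is \emph{negligible} if it is $O(n^{-D})$ for every $D$. An event has \emph{overwhelming probability} if its complement has negligible probability. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For independent centered $p\times q$ matrices with $\|\Xi_j\|\le\beta$, the matrix Bernstein inequality (Tropp, 2012) states that
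\begin{equation}\label{bern}
P\Big(\Big\|\sum_j\Xi_j\Big\|>x\Big)\le(p+q)\exp\Big(-\frac{x^2}{2V+2\beta x/3}\Big),
\end{equation}
where $V$ is the larger of $\|\sum_jE\Xi_j\Xi_j^\top\|$ and $\|\sum_jE\Xi_j^\top\Xi_j\|$.

We will use priors on signs that are independent a posteriori in $\PP_n$ or $\GG_n$, but weakly dependent in $\EE_n$. The dependence can be exploited by letting the data choose which contrasts of the signs to estimate. Brown and Zhang (1998) use a related idea, in which the data choose which coordinates to estimate.

\begin{lemma}\label{ising}
Let $\omega=n^\eta$, let $k,J\le n$, and suppose $d=\min(k,J)\ge\omega^4$. Consider two experiments indexed by $(u,v)\in\{-1,1\}^k\times\{-1,1\}^J$, with the uniform prior. In each put $\bar u=E[u\mid v,\mathrm{data}]$ and $\bar v=E[v\mid u,\mathrm{data}]$. Assume the following.
\begin{itemize}
\item[(i)] In the first experiment the posterior is proportional to $\exp(\lambda^\top u+\mu^\top v+u^\top Av)$, where $\lambda$, $\mu$ and $A$ are functions of the data. In the second it has this form with $A=0$.
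\item[(ii)] In the first experiment, with probability tending to one, $\|A\|_F\gtrsim\omega$ and $\|A\|\lessapprox\omega/\sqrt d$, the rows of $A$ have length $O^*(\omega/\sqrt k)$, and its columns have length $O^*(\omega/\sqrt J)$.
\item[(iii)] In both experiments the coordinates of $\bar u$ and $\bar v$ are $O^*(1/\omega)$ with overwhelming probability. There are nonrandom $p_n,q_n\in[0,1]$, the same for both, with
\[
E\big||\bar u|^2/k-p_n\big|+E\big||\bar v|^2/J-q_n\big|\lesssim d^{-1/2}.
\]
\end{itemize}
Then the Le Cam distance between the experiments tends to one.
\end{lemma}

\begin{proof}
By symmetry assume $J\le k$. A decision consists of $z\in\R^J$ and a $J\times k$ matrix $B$ whose columns have length $\sqrt{J/k}$ and which satisfies $\|B\|\le(\log n)^C$, for a large fixed $C$. It succeeds if
\[
Q=|Bu-v-z|^2\le J(2-p_n-q_n)-\sqrt{\omega J}.
\]
We show that the best probability of success tends to one in the first experiment and to zero in the second. In the rest of the proof, moments are posterior moments.

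Eldan, Koehler and Zeitouni (2022) prove that a law on signs proportional to $\exp(x^\top Mx/2+y^\top x)$, with $M$ positive semidefinite and $\|M\|<1$, satisfies
\[
(1-\|M\|)\Var\Phi\le\sum_iE\Var(\Phi\mid x_l,\ l\ne i)
\]
for every $y$ and every function $\Phi$. Adding a multiple of the identity to $M$ leaves the law unchanged. Thus, once $\|A\|\le1/4$, both posteriors satisfy
\begin{equation}\label{poin}
\Var\Phi\le\sum_iE(\nabla_i\Phi)^2,
\end{equation}
where $\nabla_i$ is the change caused by reversing the $i$th sign. In particular $\|\Cov v\|\le4$, and every decision has
\begin{equation}\label{varQ}
\Var Q\lessapprox EQ+J .
\end{equation}

In the second experiment, independence gives $EQ\ge J(2-|\bar u|^2/k-|\bar v|^2/J)$ for every decision. By (iii) this bound is $J(2-p_n-q_n)+O_p(\sqrt J)$. Chebyshev's inequality and \eqref{varQ} show that the probability of success tends to zero.

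In the first experiment call row $i$ of $A$ long if its squared length is at least $\|A\|_F^2/(2k)$. For a long row, let column $i$ of $B$ point in the direction of that row. For the other rows use the coordinate direction with index congruent to $i$ modulo $J$, signed so that its inner product with the row is nonnegative. Then $\|B\|\le\sqrt{2J}\|A\|/\|A\|_F+\sqrt2\lessapprox1$. The long rows carry at least half of $\|A\|_F^2$, so (ii) gives
\begin{equation}\label{gain}
\tr(BA)\ge\omega\sqrt J/(\log n)^C .
\end{equation}
Take $z=E(Bu-v)$. Given $v$, the signs $u_i$ are independent with mean vector $\bar u=\tanh(\lambda+Av)$. Hence
\[
\Cov u=\diag(1-E\bar u_i^2)+\Cov\bar u,\qquad \tr\Cov\bar u\lesssim\|A\|_F^2\lessapprox\omega^2\le\sqrt J,
\]
by \eqref{poin}, and likewise for $v$. Next,
\[
\Cov(u,v)=A\Cov v+\Cov(\bar u-Av,v).
\]
Reversing $v_l$ changes coordinate $i$ of $\bar u-Av$ by at most $2|A_{il}|(|\bar u_i|+2|A_{il}|)^2$, and $|A_{il}|\lessapprox1/\omega$. By (iii) and Markov's inequality, all the fourth moments $E\bar u_i^4$ and $E\bar v_l^4$ are $O^*(\omega^{-4})$ with probability tending to one. Then \eqref{poin} gives
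\[
\|\Cov(\bar u-Av,v)\|_F^2\le\|\Cov v\|\tr\Cov(\bar u-Av)\lessapprox\omega^{-2}.
\]
Since $\|B\|_F=\sqrt J$, these bounds and the formula for $\Cov v$ yield $\tr\{B\Cov(u,v)\}=\tr(BA)+O^*(\sqrt J)$. Altogether,
\[
EQ=J\big(2-E|\bar u|^2/k-E|\bar v|^2/J\big)-2\tr(BA)+O^*(\sqrt J).
\]
By (iii) the first term is $J(2-p_n-q_n)+O_p(\sqrt J)$. Now \eqref{varQ} and \eqref{gain} show that the decision succeeds with probability tending to one.
\end{proof}

The following criterion for (iii) will be convenient. The quantity $u_i\artanh\bar u_i$ is half the log-likelihood ratio of the true parameter against the one with $u_i$ reversed. Given $(u,v)$, it is a sum of $n$ independent and identically distributed terms, and so is $v_l\artanh\bar v_l$. In our examples each observation contributes to at most one sum of each kind, and the terms are bounded by $C/\omega$ times a quadratic in a variable with normal tails. Suppose that each sum satisfies
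\begin{equation}\label{crit}
\text{mean}=\tau^2+O(d^{-1/2}),\quad
\text{variance}=\tau^2+O(d^{-1/2}),\quad
nE|\text{term}|^3\lesssim d^{-1/2},
\end{equation}
where $\tau\lesssim1/\omega$ depends on the coordinate but not on $(u,v)$ or the experiment. Bernstein's inequality then gives the first part of (iii). Since $\tanh^2$ has three bounded derivatives, Lindeberg's replacement argument gives $E[\bar u_i^2\mid u,v]=E\tanh^2(\tau^2+\tau\xi)+O(d^{-1/2})$, with $\xi$ standard normal. The Efron--Stein inequality gives $\Var(|\bar u|^2\mid u,v)\lesssim k$. The same argument applies to $\bar v$, so \eqref{crit} implies (iii).

\begin{proof}[Proof of the limits one in Theorem \ref{main}]
Take $g\equiv\pi\equiv1$ and $c=(0,1,\varphi)$,  so that $I_0=\diag(1,2)$. Put $\omega=n^\eta$. Fix a nonzero smooth function $\chi$, supported inside the unit cube and odd about its midpoint. Divide the cube into $k$ congruent cubes, and let $\chi_1,\dots,\chi_k$ be the copies of $\chi$ on them, with unchanged height. The function $r_u=b\sum_iu_i\chi_i$ has integral zero and H\"older norm $O(bk^{s/m})$.

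\smallskip
\emph{Case 1: $s<3m/(4\alpha-4)$.} Equivalently, $s/(2s+m)<3/(4\alpha+2)$. Set
\[
J=\lceil n^{1/(2\alpha+1)}\rceil,\qquad a=\omega^{-1}\sqrt{J/n},\qquad
b=\omega^2J^{-3/2},\qquad k\asymp\omega^2nb^2 .
\]
For small $\eta$, the quantities $bk^{s/m}$, $b/\rho_n$, $aJ^\alpha$, $bJ$ and $kJ/n$ tend to zero, and $d\ge\omega^4$. Also
\[
\sqrt n\,abJ=\omega,\qquad aJ/\omega^2\asymp k^{-1/2}.
\]
Let $\psi$ be nonzero and smooth, with support in $(0,1)$ and integral zero, and put $\psi_l(z)=\psi(Jz-l+1)$. We use
\[
r=r_u,\qquad\sigma\equiv1,\qquad f=f_v=\varphi+a\sum_{l=1}^Jv_l\psi_l .
\]
These parameters lie in $\Theta_n(c,L)$ for large $n$. On this family $\GG_n$ is $\PP_n$ together with an ancillary coordinate. It suffices to apply Lemma \ref{ising} to $\EE_n$ and $\PP_n$.

Put $\kappa_l=\artanh(a\psi_l/\varphi)$. The supports are disjoint, so $\log f_v-\sum_lv_l\kappa_l$ is free of $v$. Each observation involves at most one $u_i$, and every function of one sign is affine. Thus (i) holds exactly. In $\EE_n$ we have $A=\sum_j\Xi_j$, where
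\[
(\Xi_j)_{il}=\tfrac12\big\{\kappa_l(Y_j-b\chi_i(X_j))-\kappa_l(Y_j+b\chi_i(X_j))\big\}
=\tfrac12u_i\big\{\kappa_l(e_j)-\kappa_l(e_j+2u_ib\chi_i(X_j))\big\}.
\]

To check (ii), condition on $(u,v)$. Each $\Xi_j$ has at most two nonzero entries, both in one row and of size $O(abJ)=O(\omega/\sqrt n)$. Since $bJ\to0$, Taylor expansion shows that every entry has mean square of exact order $\omega^2/(nkJ)$. The function $t\mapsto E\kappa_l(e+t)$ has second derivative
\[
\int\kappa_l(z+t)f_v''(z)\,dz=O\big((a/J)(1+aJ^2)\big)=O(a).
\]
As $\int\chi_i=0$, it follows that $|EA_{il}|\lesssim anb^2/k\asymp1/(J\sqrt k)$, and hence $\|EA\|_F\lesssim J^{-1/2}$. Bernstein's inequality gives $\max|A_{il}|\lessapprox\omega/\sqrt{kJ}$, and \eqref{bern} with $V\lesssim\omega^2/d$ gives $\|A\|\lessapprox\omega/\sqrt d$. Regard the centered matrices as vectors $\Xi^0_j$. Then $\|A-EA\|_F^2$ has mean of exact order $\omega^2$ and variance at most
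\begin{equation}\label{frob}
nE|\Xi^0_1|^4+2n^2\|\Cov\Xi^0_1\|_F^2\lesssim\omega^4/n+\omega^4/d .
\end{equation}
This proves (ii).

It remains to check \eqref{crit}. For $v_l$ the terms are $v_l\kappa_l(e_j)$ in both experiments. The requirements hold with $\tau^2=na^2\int\psi_l^2/\varphi$ and errors $O(a/\omega^2)$. For $u_i$ in $\EE_n$ the terms are
\[
\tfrac12\{\log f_v(e_j)-\log f_v(e_j+t)\}=te_j/2+t^2/4+O(|t|aJ),\qquad t=2u_ib\chi_i(X_j).
\]
For fixed $t$, the expectation of the left side vanishes to second order at $t=0$. Its second derivative is
\[
\tfrac12\int f_v'(z)(\log f_v)'(z+t)\,dz=\tfrac12+O(aJ).
\]
Hence \eqref{crit} holds with $\tau^2=nb^2\int\chi_i^2$ and errors $O((aJ+b)/\omega^2)=O(d^{-1/2})$. The calculation for $\PP_n$ is the same with $a=0$. Lemma \ref{ising} applies.

\smallskip
\emph{Case 2: $s<m/2$, comparison with $\GG_n$.} Set $b=(\omega^2/n)^{1/4}$ and $J=k\asymp\omega^2nb^2$. Take $r=r_u$, $\sigma=1+r_v$ and $f=\varphi$. For small $\eta$ these parameters lie in $\Theta_n(c,L)$, and $b/\omega^2\asymp k^{-1/2}$. Condition (i) holds because $I_0$ is diagonal. In $\EE_n$ the matrix $A$ is diagonal, with
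\[
A_{ii}=-2\sum_j\frac{b^2\chi_i^2(X_j)\,Y_j}{\{1-b^2\chi_i^2(X_j)\}^2}.
\]
Given $(u,v)$, this has mean zero because $\chi$ is odd, and variance of exact order $\omega^2/k$. Bernstein's inequality and \eqref{frob} give (ii).

In $\EE_n$ the terms for $u_i$ are $te_j/\sigma(X_j)+t^2/\sigma^2(X_j)$, with $t=u_ib\chi_i(X_j)$. Those for $v_i$ are
\[
t(e_j^2-1)+2t^2e_j^2+O\big(|t|^3(1+e_j^2)\big),\qquad t=v_ib\chi_i(X_j).
\]
In $\GG_n$ they are $t\xi_{j1}+t^2$ and $\sqrt2\,t\xi_{j2}+2t^2$, respectively. Thus \eqref{crit} holds with $\tau^2=nb^2\int\chi_i^2$ and twice this value, and with errors $O(b/\omega^2)$. Lemma \ref{ising} applies again.

\smallskip
\emph{Case 3: $s<m/4$, comparison with $\PP_n$.} Here a rough mean imitates extra variance, as in Wang, Brown, Cai and Levine (2008). Set $b=(\omega^2/n)^{1/4}$ and $k\asymp n\omega^3$. For $t\in[0,1]$ put
\[
\varsigma_t=\Big\{1+(1-t)b^2\sum_i\chi_i^2\Big\}^{1/2},\qquad\beta_t=\int\varsigma_t .
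\]
Let $\sigma=\varsigma_t/\beta_t$, let $f$ be the $N(0,\beta_t^2)$ density, and let $r=\sqrt t\,b\sum_i\zeta_i\chi_i$ with independent standard normal $\zeta_i$. For small $\eta$ this prior gives overwhelming probability to $\Theta_n(c,L)$.

Under the mixture, and given the covariates, the response vector is centered normal. The diagonal of its covariance matrix is free of $t$ and at least one. The squared off-diagonal entries have expected sum $O(n^2b^4/k)=O(1/\omega)$. Hence the mixtures for different $t$ merge in total variation. On the other hand, $|\beta_t-\beta_{t'}|\asymp|t-t'|\omega/\sqrt n$. In $\PP_n$ the sample variance of the errors therefore distinguishes any $M$ fixed values of $t$. This gives $\liminf\Delta(\EE_n,\PP_n)\ge1-1/M$ for every $M$.
\end{proof}

In all three cases the parameters lie within distances $n^{-\eta'}\rho_n$ and $n^{-\eta'}\ve_n$ of the center, for some $\eta'>0$. The logarithms in the radii therefore play no part in the lower bounds.

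\section{Appendix}\label{Appendix}

This section proves Theorem \ref{full}, Proposition \ref{pilot} and Corollary \ref{homo}. Write $\rho=\rho_n$, $\ve=\ve_n$ and $T=(\log n)^2$. If $s>s_1$, then $s/(2s+m)$ exceeds both $1/6$ and $3/(4\alpha+2)$. Consequently $\rho\le\ve^{1/\alpha}$ for large $n$, and
\begin{equation}\label{rates}
\rho\,\ve^{1-1/\alpha}+\rho^\alpha+\rho^3\le n^{-1/2-\eta}.
\end{equation}

We begin with some consequences of Assumption \ref{A2}. A density $f\in\FF(L)$ is bounded above and below on $[-L,L]$. With the condition on its logarithmic derivative, this gives
\begin{equation}\label{tail}
f(z)\lesssim e^{-|z|/L},\qquad\min\{F(z),1-F(z)\}\lesssim f(z),
\end{equation}
where $F$ is its distribution function. In particular its mass outside $[-T,T]$ is negligible. For $t\in\R^2$ with $|t|\le1/2$, put
\[
f^t(z)=\frac1{1+t_2}f\Big(\frac{z-t_1}{1+t_2}\Big),\qquad
\bar f=\int f^{h(x)}\,G_1(dx).
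\]
A residual $W$ has conditional density $f^{h(X)}$ and marginal density $\bar f$. Both $f^t$ and $\bar f$ belong to $\FF(L')$ for a constant $L'$. Indeed, the tail condition is linear in $f$. On an interval of length $y^{-C}$ about $z_0\in[-y,y]$, $y\ge2$, the function $\bar f/\bar f(z_0)$ is an average of the functions $f^t/f^t(z_0)$. These lie between $1/2$ and $2$ and have H\"older norm at most $y^C$, which gives the required bound for $\log\bar f$.

For $|z|\le2T$ and $|t|\le\rho$, the map $t\mapsto f^t(z)/f(z)$ is $1+O^*(\rho)$ and has H\"older norm of order $\alpha$ equal to $O^*(1)$. Taylor expansion and \eqref{norm} give, on this range of $z$,
\begin{align}
\bar f&=f+O^*(\rho^{\min(\alpha,2)})f,\label{tay1}\\
\bar f&=f+\tfrac12(qf)''+O^*(\rho^{\min(\alpha,3)})f\qquad\text{if }\alpha>2.\label{tay2}
\end{align}
Here $q(z)=(1,z)\Sigma(1,z)^\top$ and $\Sigma=\int hh^\top dG_1$.

Next let $f,f_1\in\FF(L)$ have Hellinger distance at most $\ve'\le1$, and put $w=\sqrt f-\sqrt{f_1}$. Then
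\begin{equation}\label{interp}
\tfrac12\sqrt f\,\Big(\log\frac f{f_1}\Big)'=w'-\tfrac12w(\log f_1)',\qquad
\|w^{(j)}\|_{L^2[-2T,2T]}\lessapprox(\ve')^{1-j/\alpha},\quad 0\le j<\alpha .
\end{equation}
The identity is direct. For the bound, note that $w$ has H\"older norm $O^*(1)$ on $[-2T,2T]$. Approximate it by Taylor polynomials on intervals of length of order $(\ve')^{1/\alpha}$, and use the equivalence of norms on polynomials.

We also use least squares fits by polynomials of degree less than $s$ on each of $k\le n^{1-\eta}$ congruent cubes. By Assumption \ref{A1} and Bernstein's inequality, with overwhelming probability every cube contains $\asymp n/k$ covariates and its rescaled Gram matrix has eigenvalues bounded above and below. On this event the fit is a linear smoother with weights $O(k/n)$. Suppose the regression function has bounded H\"older norm of order $s$. Given the covariates, the error of the fit is then a bias $O(k^{-s/m})$ plus a centered part that has variance $O(k/n)$ and is independent between cubes. For responses that are polynomials in $e$ with bounded coefficients, truncation at $T$ and Hoeffding's inequality bound the centered part uniformly by $O^*(\sqrt{k/n})$, with overwhelming probability.

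The proof of Theorem \ref{full}(a) rests on two lemmas. The first shows that the law of a weighted random permutation is stable in its weights, even when that law is far from uniform in total variation.

\begin{lemma}\label{perm}
For an $n\times n$ array $a$, let $M_a$ be the law on permutations with $M_a(\varpi)\propto\exp(\sum_ja_{\varpi(j),j})$. If all entries of $a$ and $a'$ lie in $[-1/8,1/8]$, then
\[
\|M_a-M_{a'}\|_{\TV}^2\le\frac94\sum_j\max_i|a_{ij}-a'_{ij}|^2 .
\]
\end{lemma}

\begin{proof}
Put $b=a'-a$, $w_j=\max_i|b_{ij}|$ and $S=\sum_jb_{\varpi(j),j}$. The two Kullback--Leibler divergences between $M_a$ and $M_{a'}$ add up to $\int_0^1\Var_{a+tb}(S)\,dt$. By Pinsker's inequality it suffices to prove $\Var_a(S)\le9\sum_jw_j^2$ for every $a$ with entries in $[-1/8,1/8]$.

For equally large sets $I$ of rows and $K$ of columns, let $\mu(I,K)$ be the expected sum of the entries of $b$ along a matching of $I$ with $K$, drawn with the weights given by $a$. Restrict attention to columns with $w_j\le w$. Let $D_l$ be the largest change in $\mu$ caused by replacing one row or one column when $|I|=|K|=l$, with $D_0=0$.

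Compare $\mu(I,K\cup\{j\})$ with $\mu(I,K\cup\{j'\})$, where $|I|=l=|K|+1$. Conditioning on the row matched to the extra column writes these as
\[
\sum_{i\in I}p_i\{b_{ij}+\mu(I\setminus\{i\},K)\}\quad\text{and}\quad
\sum_{i\in I}p'_i\{b_{ij'}+\mu(I\setminus\{i\},K)\},
\]
where $p'_i\propto p_i\exp(a_{ij'}-a_{ij})$. Thus $\|p-p'\|_{\TV}\le1-\exp(-1/2)\le1/2$. The numbers $\mu(I\setminus\{i\},K)$ lie in an interval of length $D_{l-1}$. The same argument applies to replacing a row. Therefore $D_l\le2w+D_{l-1}/2$, and $D_l\le4w$ for all $l$.

Order the columns so that $w_1\ge\dots\ge w_n$, and reveal $\varpi(1),\varpi(2),\dots$ in turn. Two values of $\varpi(j)$ leave sets of rows that differ by one replacement. Given the past, the $j$th martingale increment of $S$ therefore lies in an interval of length $6w_j$, and its variance is at most $9w_j^2$.
\end{proof}

The second lemma is a standard calculation for broken samples; compare Bai and Hsing (2005).

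\begin{lemma}\label{broken}
Let $(X_j,W_j)$ be independent pairs with density $1+\zeta(x,w)$ relative to the product of their marginals. Suppose $t=\int\zeta^2<1$ under that product. Then the $\chi^2$ divergence of $\LL(\mathbf X,\mathbf O)$ from $\LL(\mathbf X)\otimes\LL(\mathbf O)$ is at most $t/(1-t)$.
\end{lemma}

\begin{proof}
The likelihood ratio is the average over $\varpi$ of $\prod_j\{1+\zeta(X_{\varpi(j)},W_j)\}$. Its second moment under independence is the average over $\varpi$ of
\[
\sum_{S,S'}E\prod_{j\in S}\zeta(X_j,W_j)\prod_{j\in S'}\zeta(X_{\varpi(j)},W_j).
\]
The function $\zeta$ is centered in each variable, so a term vanishes unless $S=S'=\varpi(S)$. In that case it is at most $t^{|S|}$ by the Cauchy--Schwarz inequality. A uniform permutation has on average one invariant set of each size. The second moment is thus at most $\sum_{l\ge0}t^l$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{full}(a)]
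Conditioning each pair on $|W|\le T$ changes all laws negligibly and makes $|\zeta|\lessapprox\rho$. By Lemma \ref{broken}, we may therefore take $\mathbf X$ and $\mathbf O$ to be independent, under $f$ and under $f_0$, at a cost $o(1)$ in total variation. Given both, the inverse of the rank permutation has law $M_a$ with
\[
a_{ij}=\lambda_f(h(X_i),O_j),\qquad\lambda_f(t,z)=\log\{f^t(z)/f(z)\}.
\]
Let $\mathbf O'$ be the order statistics of an independent sample from $\bar f_0$, and put $a'_{ij}=\lambda_{f_0}(h(X_i),O'_j)$. By convexity, the distance in (a) is at most $E\|M_a-M_{a'}\|_{\TV}+o(1)$. With overwhelming probability both samples lie in $[-T,T]$, and then all entries are $O^*(\rho)$. By Lemma \ref{perm} it suffices to show that on this event
\begin{equation}\label{goal}
\sum_j\sup_{|t|\le\rho}|\lambda_f(t,O_j)-\lambda_{f_0}(t,O'_j)|^2=o_p(1).
\end{equation}

We first change the density. Put $\gamma=\log(f/f_0)$ and $b=4\rho T$. For $|z|\le T$,
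\[
\sup_{|t|\le\rho}|\lambda_f(t,z)-\lambda_{f_0}(t,z)|^2\le2b\int_{z-b}^{z+b}\gamma'(y)^2\,dy .
\]
We have $\bar f(z)\le2f(y)$ for $|y-z|\le b$. By Fubini's theorem and \eqref{interp}, the expected contribution to \eqref{goal} is at most a constant times
\[
nb^2\int_{-2T}^{2T}f(\gamma')^2\lessapprox n\rho^2\ve^{2-2/\alpha}.
\]

We next change the order statistics. Let $Q$ and $Q_0$ be the quantile functions of $\bar f$ and $\bar f_0$. By \eqref{tail}, both are Lipschitz functions of $\logit(x)$. Also $H(\bar f,\bar f_0)\le\ve$, since the same Markov kernel is applied to $f$ and $f_0$. Hence the square roots of the two distribution functions differ by at most $\ve$, as do those of the survival functions. With $x_*=\min(x,1-x)$, it follows that
\[
|Q(x)-Q_0(x)|\lesssim\ve/\sqrt{x_*}\qquad\text{if }x_*\ge4\ve^2 .
\]
For the other $x$ both quantiles are $O(\log(1/x_*))$. Thus $\int_0^1(Q-Q_0)^2\lessapprox\ve^2$. Write $O_j=Q(U_{(j)})$ and $O'_j=Q_0(U'_{(j)})$ with uniform order statistics. The variable $\logit U_{(j)}$ is the logarithm of a ratio of independent gamma variables and has variance $O(1/j+1/(n+1-j))$. We obtain
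\[
E\sum_j(O_j-O_j')^2\lesssim n\int_0^1(Q-Q_0)^2+\log n\lessapprox n\ve^2 .
\]
Writing $\lambda_{f_0}(t,z)+\log(1+t_2)$ as an integral of $(\log f_0)'$ shows that it is H\"older in $z\in[-T,T]$, with exponent $\beta=\min(\alpha-1,1)$ and constant $O^*(\rho)$. By Jensen's inequality the second contribution to \eqref{goal} has expectation $O^*(n\rho^2\ve^{2\beta})$. Since $\beta\ge1-1/\alpha$, both contributions tend to zero by \eqref{rates}.
\end{proof}

The ordered residuals come from $\bar f$ and not from $f$. The difference matters when $s\le m/2$, and we remove it by the familiar device of writing a diffusion as a transport along the score. The matrix $\Sigma$ is estimated with two independent undersmoothed fits, following Newey and Robins (2018) and McClean, Balakrishnan, Kennedy and Wasserman (2024).

\begin{lemma}\label{transport}
Let $s_1<s\le m/2$ and $f_1\in\FF(L)$. Suppose $\vartheta\in\Theta(L)$ satisfies \eqref{norm} and $\sup|h|\le\rho$. From $f_1$ and $n$ complete pairs $(X_j,W_j)$ one can compute an increasing diffeomorphism $\phi$ of $\R$ with the following property. With probability tending to one uniformly,
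\[
H\big(\bar p,(p\circ\phi)\phi'\big)\le n^{-1/2-\eta}
\]
for all $p\in\FF(L)$ with $H(p,f_1)\lessapprox\ve+\rho^2$.
\end{lemma}

\begin{proof}
Note that $\alpha>5/2$ here. Let $U=(W,W^2)^\top$ and $M(x)=E[U\mid X=x]$. The function $M$ has bounded H\"older norm of order $s$, and
\[
M=EU+Dh+O(\rho^2),\qquad D=\begin{pmatrix}1&Ee\\2Ee&2Ee^2\end{pmatrix}.
\]
The determinant $2\Var e$ is bounded below, and $\Cov M(X)=D\Sigma D^\top+O(\rho^3)$.

Split the sample into three equal parts. From the first two compute piecewise polynomial fits $\hat M_1$ and $\hat M_2$ on $k\asymp n^{1-\eta_1}$ cubes, with $\eta_1>0$ small. Summing the independent contributions of the cubes gives
\[
\int(\hat M_1-M)(\hat M_2-M)^\top dG_1=O_p\big(k^{-2s/m}+k^{-s/m}n^{-1/2}+\sqrt k/n\big).
\]
Since $s>m/4$, this is smaller than $n^{-1/2}$ by a power of $n$. On the third part, subtract the average of $(U-\hat M_1(X))(U-\hat M_2(X))^\top$ from the sample covariance matrix of $U$. Up to $O_p(1/n)$, the result is the average of
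\[
(U-EU)(U-EU)^\top-(U-\hat M_1(X))(U-\hat M_2(X))^\top .
\]
The conditional mean of this matrix is $\Cov M(X)$ minus the integral above. Its conditional standard deviation is $O^*(\rho+k^{-s/m}+\sqrt{k/n})$. Thus $\Cov M(X)$ is estimated with an error smaller than $n^{-1/2}$ by a power of $n$. The sample moments of $W$ estimate $D$ to within $O_p(\rho)$. In view of \eqref{rates}, we obtain $\hat\Sigma$ with $\|\hat\Sigma-\Sigma\|\le n^{-1/2-2\eta}$ with probability tending to one. On that event $\|\hat\Sigma\|\le2\rho^2$. If this last bound fails, we set $\hat\Sigma=0$.

Form $\hat q$ from $\hat\Sigma$. Let $v$ be $(\hat qf_1)'/(2f_1)$ multiplied by a smooth cutoff that equals one on $[-T,T]$ and vanishes outside $[-2T,2T]$. Then $|v|+|v'|\lessapprox\rho^2$, so $\phi(z)=z+v(z)$ is an increasing diffeomorphism. On $[-T,T]$,
\[
(p\circ\phi)\phi'=p+(vp)'+O^*(\rho^4)p,\qquad
vp=\tfrac12(\hat qp)'-\tfrac12\hat qp\,\{\log(p/f_1)\}' .
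\]
Put $w=\sqrt p-\sqrt{f_1}$. By the identity in \eqref{interp}, the derivative of the last term is $O^*(\rho^2)\sqrt p\,(|w|+|w'|+|w''|)$. Comparing with \eqref{tay2} and using the bound in \eqref{interp} gives
\[
H\big(\bar p,(p\circ\phi)\phi'\big)\lessapprox
\|\hat\Sigma-\Sigma\|+\rho^{\min(\alpha,3)}+\rho^2\ve^{1-2/\alpha}+\rho^{4-4/\alpha}.
\]
The second and third terms are covered by \eqref{rates} and $\rho\le\ve^{1/\alpha}$. So is the fourth if $\alpha\ge4$. For $5/2<\alpha<4$ we have $(4-4/\alpha)\cdot3/(4\alpha+2)>1/2$, which covers the remaining case.
\end{proof}

\begin{proof}[Proof of Theorem \ref{full}(b)]
Write $\simeq$ when the Le Cam distance tends to zero uniformly. Let $\KK_n$ be the regression experiment with error density $f_0$, and let $\DD_n[p]$ be a sample of size $n$ from $p$. Then $\PP_n=\KK_n\otimes\DD_n[f]$. Let $\mathscr R_n$ be the experiment with laws $\LL_{f_0}(\mathbf X,\mathbf R)$. The data are in one-to-one correspondence with $(\mathbf X,\mathbf R,\mathbf O)$, and order statistics are sufficient in $\DD_n[p]$. Part (a), applied to $f$ and to $f_0$, gives
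\[
\EE_n\simeq\mathscr R_n\otimes\DD_n[\bar f],\qquad\KK_n\simeq\mathscr R_n\otimes\DD_n[\bar f_0].
\]
Exchanging the two sets of order statistics yields
\begin{equation}\label{swap}
\EE_n\otimes\DD_n[\bar f_0]\simeq\KK_n\otimes\DD_n[\bar f].
\end{equation}
We claim that both bars can be removed. If $s>m/2$, then \eqref{tay1} and \eqref{rates} give $nH^2(\bar p,p)\to0$ for $p=f_0$ and $p=f$. If $s\le m/2$, compute $\phi$ by Lemma \ref{transport}, with $f_1=f_0$, from the first factor on the relevant side of \eqref{swap}. The second factor is independent of $\phi$. Applying $\phi$ to each of its observations turns a sample from $\bar p$ into one from $p$, up to $o(1)$ in total variation, and $\phi^{-1}$ does the reverse. This proves the claim. Finally, $\DD_n[f_0]$ is free of the parameter and can be dropped.
\end{proof}

For part (c) we follow the plan of Nussbaum (1996) and Grama and Nussbaum (2002) and couple likelihood ratios on small cells. We need a coupling of bivariate scores that works for piecewise polynomials in any dimension. It uses martingale embeddings, in the spirit of Eldan, Mikulincer and Zhai (2020).

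\begin{lemma}\label{couple}
Let $K\le n$, and let $V_0\subset\dots\subset V_\Lambda=\R^K$ be a bounded number of subspaces. Suppose the orthogonal projection onto $V_l$ has diagonal entries at most $\lambda_l$, where $1/n\le\lambda_0\le\dots\le\lambda_\Lambda$. Independent $e_1,\dots,e_K$ with density $f_0$ can be coupled with independent $N(0,I_0)$ vectors $\zeta_1,\dots,\zeta_K$ so that
\[
E\Big(\sum_iv_i^\top\{\ell(e_i)-\zeta_i\}\Big)^2\lesssim n^\eta\lambda_l\sum_i|v_i|^2
\]
for every $l$ and every $v=(v_1,\dots,v_K)\in(\R^2)^K$ whose two coordinate vectors lie in $V_l$.
\end{lemma}

\begin{proof}
Write $e_i$ as a function of a Brownian motion at time one. The martingale representation theorem and a time change give
\[
\ell(e_i)=\int_0^\infty\gamma_i(t)\,dB_i(t),\qquad|\gamma_i(t)|\le\1[t\le\tau_i],
\]
with independent and identically distributed $(B_i,\gamma_i,\tau_i)$. Here $B_i$ is a scalar Brownian motion and $\tau_i$ is the trace of the total quadratic variation. All moments of $\ell(e_i)$ are bounded, and by the Burkholder--Davis--Gundy inequality so are those of $\tau_i$. Put $S_t=\{E\gamma_1(t)\gamma_1(t)^\top\}^{1/2}$, so that $\int S_t^2\,dt=I_0$, and let $S_t$ act on each $v_i$. Define $\Gamma_tv=(\gamma_i(t)^\top v_i)_{i\le K}$, padded with zeros to a vector in $\R^{2K}$. We will find an orthogonal matrix $O_t$, a Borel function of $t$ and $\Gamma_t$, such that
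\begin{equation}\label{rot}
E|\Gamma_tv-O_tS_tv|^2\lesssim\lambda_l|v|^2\log n,\qquad v\in V_l\times V_l .
\end{equation}

Suppose this is done. Add $K$ independent coordinates to obtain a Brownian motion $B$ in $\R^{2K}$. By L\'evy's theorem $\int O_t^\top dB$ is a Brownian motion, so $\zeta=\int S_tO_t^\top dB$ has the required law. The mean square in the lemma is the integral over $t$ of the left side of \eqref{rot}. Use \eqref{rot} for $t\le n^{\eta/2}$. For larger $t$ use the bound $4P(\tau_1\ge t)|v|^2$, whose integral is a negligible multiple of $|v|^2$. This gives the assertion.

To prove \eqref{rot}, fix $t$ and rotate $\R^2$ so that $S_t=\diag(\varsigma_1,\varsigma_2)$. A coordinate with $\varsigma_a=0$ contributes nothing and is omitted. The matrix $A=\Gamma_tS_t^{-1}$ has independent rows, and $EA^\top A$ is the identity. List the pairs $(l,a)$ in increasing order of $\lambda_l/\varsigma_a^2$, and call the ordered values $\nu_j$. Associate with $(l,a)$ the space $V_l$ placed in coordinate $a$, and let $U_j$ be the span of the first $j$ of these spaces.

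Each row of $A$ has a projection onto $U_j$ of squared length at most $2\nu_j$. Apply \eqref{bern} to the outer products of these projections, at level $\max(x,x^2)$. It shows that the largest distance $d_j$ of a singular value of $A|_{U_j}$ from one satisfies
\[
P(d_j>x)\le4K\exp\{-x^2/(C\nu_j)\}.
\]
Hence $Ed_j^2\lesssim\nu_j\log n$. Polar decomposition gives an isometry $O^{(j)}:U_j\to\R^{2K}$ within $d_j$ of $A|_{U_j}$.

We join these isometries inductively. Suppose $O$ is an isometry on $U_{j-1}$ and is within $d$ of $A$ there. Restrict $O^{(j)}$ to $U_j\ominus U_{j-1}$ and project its values onto $(OU_{j-1})^\perp$. This changes it by at most $d+d_j$, because $O$ and $O^{(j)}$ are that close on $U_{j-1}$. Replacing the result by its polar factor, an isometry into $(OU_{j-1})^\perp$, costs at most $d+d_j$ again. We have extended $O$ to $U_j$ with error at most $3(d+d_j)$.

The number of steps is bounded, so $E\|(A-O)|_{U_j}\|^2\lesssim\nu_j\log n$ for all $j$. For $v$ in $V_l$, placed in coordinate $a$, we have $\Gamma_tv-OS_tv=\varsigma_a(A-O)v$. This gives \eqref{rot}.
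\end{proof}

\begin{proof}[Proof of Theorem \ref{full}(c)]
By part (b) it suffices to compare observations $W_j$ having densities $f_0^{h(X_j)}$ with observations having laws $N(h(X_j),I_0^{-1})$. We condition on the covariates; the construction can be carried out measurably in them. If the likelihood ratio processes $\Lambda_h$ and $\Lambda'_h$ of two experiments, relative to $h=0$, are realized on one probability space, then their Le Cam distance is at most $\sup_h\frac12E|\Lambda_h-\Lambda'_h|$. Indeed, the data of each experiment are sufficient for the corresponding family of densities on that space.

Take nested partitions into $k=k_0<k_1<\cdots$ congruent cubes, with $k\asymp n^{1+\eta}\rho^2$ and $k_{l+1}/k_l\asymp n^\eta$. Stop at the last $k_l\le n^{1-\eta}$. We work on the event that the Gram matrices of all these partitions are well conditioned. A cube of the first partition contains $K\asymp n^{-\eta}\rho^{-2}$ covariates. In it, let $V_l$ be the space of piecewise polynomials of degree less than $s$ for partition $l$, evaluated at these covariates. We may take $\lambda_l\asymp k_l/n$. Append $\R^K$ as a last space, with $k_l=n$ and $\lambda_l=1$.

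Taylor approximation at successive levels writes $(h(X_i))_i$ as $\sum_lv^{(l)}$ with $v^{(l)}\in V_l\times V_l$. Since $k^{-s/m}\le\rho$, the entries of $v^{(0)}$ are $O(\rho)$. Those of $v^{(l)}$ are $O(k_{l-1}^{-s/m})$ for $l\ge1$. Apply Lemma \ref{couple} independently in the $k$ cubes. Using $s>m/2$, we find
\begin{equation}\label{coupsum}
\sum_{\text{cubes}}E\Big(\sum_ih(X_i)^\top\{\ell(e_i)-\zeta_i\}\Big)^2
\lesssim n^\eta\Big(k\rho^2+\sum_{l\ge1}k_lk_{l-1}^{-2s/m}\Big)\lesssim n^{1+4\eta}\rho^4\to0 .
\end{equation}

In one cube the likelihood ratios are
\[
\Lambda=\prod_i(1+u_i),\qquad
\Lambda'=\exp\sum_i\big\{h(X_i)^\top\zeta_i-\tfrac12h(X_i)^\top I_0h(X_i)\big\},
\]
where $u_i=f_0^{h(X_i)}(e_i)/f_0(e_i)-1$. Put $\beta=\min(\alpha,2)$. If $|e_i|\le T$, then $u_i=h(X_i)^\top\ell(e_i)+O^*(\rho^\beta)$. Truncated to this event, both $u_i$ and $\ell(e_i)$ have negligible means. Expand $\log(1+u_i)=u_i-u_i^2/2+O^*(\rho^3)$. On the event $\max|e_i|\le T$, the difference between $\log\Lambda-\log\Lambda'$ and the inner sum in \eqref{coupsum} then has mean square
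\[
O^*(K\rho^{2\beta}+K^2\rho^{2+2\beta})=O^*(K\rho^{2\beta}).
\]

Since $K\rho^2\asymp n^{-\eta}$, with overwhelming probability $\max|e_i|\le T$ and $\Lambda,\Lambda'\le2$. The complement contributes negligibly to $E\Lambda$ and $E\Lambda'$. Indeed, $\Lambda'$ and $\Lambda\1[\max|e_i|\le T]$ have bounded second moments, and the densities $f_0^{h(X_i)}$ have negligible mass outside $[-T,T]$. Therefore the sum over cubes of $E(\sqrt\Lambda-\sqrt{\Lambda'})^2$ is at most $o(1)+O^*(n\rho^{2\beta})$, which tends to zero. Squared Hellinger distance is subadditive over independent cubes, and the result follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pilot}]
We use the following result of Le Cam and Birg\'e; see Birg\'e (1983). If a class of densities has a Hellinger $x$-net with at most $\exp(nx^2)$ members, then an estimator with values in the net has error at most $Cx$ with probability at least $1-C\exp(-nx^2)$. The logarithms of the members of $\FF(L')$, restricted to $[-T,T]$, have metric entropy $O^*(x^{-1/\alpha})$ in supremum norm, and the tails are negligible. Hence $\FF(L')$ admits a finitely valued estimator with Hellinger error $O^*(n^{-\alpha/(2\alpha+1)})$.

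Split the complete cases among the first $\lfloor n/\log n\rfloor$ observations into four parts of size $\asymp n/\log n$. On the first part, fit $r$ and $r^2+\sigma^2$ by piecewise polynomials on $\asymp n^{m/(2s+m)}$ cubes. From a finite $1/n$-net of the pairs $(r,\sigma)$ allowed by Assumption \ref{A2}, choose $(r_0,\sigma_0)$ whose first two conditional moments are uniformly closest to the fits. Its uniform error is $O^*(n^{-s/(2s+m)})$. Condition on this choice and pass to the normalization \eqref{norm}. The resulting parameter belongs to $\Theta(L')$ and satisfies the bound on $h$, for a large enough constant $L'$. From now on $f$ denotes its error density.

The residuals of the second part form a sample from $\bar f$. Let $f_1$ be the density estimator computed from them. If $s>m/2$, then \eqref{tay1} and \eqref{rates} show that $f_0=f_1$ will do. Otherwise $H(f,f_1)\lessapprox\ve+\rho^2$. Compute $\phi$ from $f_1$ and the third part by Lemma \ref{transport}. The transformed residuals $\phi(W_j)$ of the fourth part are within $o(1)$ in total variation of a sample from $f$. Let $f_0$ be the density estimator computed from them. A final increase of $L'$ absorbs all logarithmic factors.
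\end{proof}

\begin{proof}[Proof of Corollary \ref{homo}]
Consider a Gaussian regression with known variance $1/I$ and $\sup|r-r_0|\le b$. Multiplying the deviations of the responses from $r_0$ by $\sqrt{I/I'}$ converts it into one with variance $1/I'$. The map is invertible, and the error in total variation is at most
\begin{equation}\label{rescale}
\sqrt n\,b\,\big|\sqrt I-\sqrt{I'}\big| .
\end{equation}
The square root of the location information of $f$ is $2\|(\sqrt f)'\|_2$. By \eqref{interp} and \eqref{rates}, the bound \eqref{rescale} with $b=\rho$ tends to zero when $I$ and $I'$ belong to members of $\FF(L')$ at Hellinger distance $O^*(\ve)$.

Let $s>s_2$. With $\sigma\equiv\sigma_0\equiv1$, sufficiency reduces the Gaussian part of $\GG_n$ to a regression on $r$ with variance $1/(I_0)_{11}$. Theorem \ref{full}(c) and \eqref{rescale} thus give $\EE_n\simeq\GG_n^\dagger$ on every neighborhood whose center has $\sigma_0\equiv1$ and $\int r_0=0$. Either experiment provides such a center. In $\EE_n$, use the preceding proof with $\sigma_0\equiv1$ and a fit of $r$ centered to have integral zero. In $\GG_n^\dagger$, use the same fit and $\hat f$.

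Now divide the sample into two halves, as in Nussbaum (1996). Use a center from the first half to convert the second, and then a center from the converted second half to convert the first. Both steps are equivalences on the whole parameter set. The two Gaussian halves have variances estimated from their own errors. Change each in turn to $1/\hat I$ by \eqref{rescale}, taking $r_0$ from the other half. This gives $\GG_n^\dagger$.

Finally let $s<3m/(4\alpha-4)$, and take the family of Case 1 in Section \ref{Sharp}. With $w=\hat f^{1/2}-\varphi^{1/2}$, integration by parts and \eqref{interp} give
\[
|\hat I-1|=\Big|-8\int w\,(\sqrt\varphi)''+4\int(w')^2\Big|\lessapprox J^{-\alpha}+J^{2-2\alpha}
\]
with probability tending to one. Since $\sqrt n\,b\asymp\omega^2J^{\alpha-1}$, the bound \eqref{rescale} with $I=\hat I$ and $I'=1$ tends to zero for small $\eta$. On this family $\GG_n^\dagger$ is therefore asymptotically equivalent to $\PP_n$, whose distance from $\EE_n$ tends to one.
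\end{proof}

\section*{References}
{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Akritas, M.G. and Van Keilegom, I. (2001). Non-parametric estimation of the residual distribution. \emph{Scand. J. Statist.} 28, 549--567.

Bai, Z. and Hsing, T. (2005). The broken sample problem. \emph{Probab. Theory Related Fields} 131, 528--552.

Bickel, P.J. (1982). On adaptive estimation. \emph{Ann. Statist.} 10, 647--671.

Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete} 65, 181--237.

Brown, L.D. and Low, M.G. (1996). Asymptotic equivalence of nonparametric regression and white noise. \emph{Ann. Statist.} 24, 2384--2398.

Brown, L.D. and Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. \emph{Ann. Statist.} 26, 279--287.

Cai, T.T. and Zhou, H.H. (2009). Asymptotic equivalence and adaptive estimation for robust nonparametric regression. \emph{Ann. Statist.} 37, 3204--3235.

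Carter, A.V. (2007). Asymptotic approximation of nonparametric regression experiments with unknown variances. \emph{Ann. Statist.} 35, 1644--1673.

Chown, J. (2016). Efficient estimation of the error distribution function in heteroskedastic nonparametric regression with missing data. arXiv:1610.08768.

Chown, J. and M\"uller, U.U. (2013). Efficiently estimating the error distribution in nonparametric regression with responses missing at random. \emph{J. Nonparametr. Stat.} 25, 665--677.

Efromovich, S. (2005). Estimation of the density of regression errors. \emph{Ann. Statist.} 33, 2194--2227.

Eldan, R., Koehler, F. and Zeitouni, O. (2022). A spectral condition for spectral gap: fast mixing in high-temperature Ising models. \emph{Probab. Theory Related Fields} 182, 1035--1051.

Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.} 48, 2494--2524.

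Grama, I. and Nussbaum, M. (2002). Asymptotic equivalence for nonparametric regression. \emph{Math. Methods Statist.} 11, 1--36.

Hallin, M. and Werker, B.J.M. (2003). Semi-parametric efficiency, distribution-freeness and invariance. \emph{Bernoulli} 9, 137--165.

Koul, H.L., M\"uller, U.U. and Schick, A. (2012). The transfer principle: a tool for complete case analysis. \emph{Ann. Statist.} 40, 3031--3049.

McClean, A., Balakrishnan, S., Kennedy, E.H. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

M\"uller, U.U., Schick, A. and Wefelmeyer, W. (2009). Estimating the error distribution function in nonparametric regression with multivariate covariates. \emph{Statist. Probab. Lett.} 79, 957--964.

Neumeyer, N. and Van Keilegom, I. (2010). Estimating the error distribution in nonparametric multiple regression with applications to model testing. \emph{J. Multivariate Anal.} 101, 1067--1078.

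Newey, W.K. and Robins, J.M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. \emph{Ann. Statist.} 24, 2399--2430.

Rei\ss, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. \emph{Ann. Statist.} 36, 1957--1982.

Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.

Wang, L., Brown, L.D., Cai, T.T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. \emph{Ann. Statist.} 36, 646--664.
\par}

\end{document}
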